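# Sharpness, Norm and the Exact Capacity of Deep Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neyshabur, Bhojanapalli, McAllester and Srebro proposed measuring the complexity of a network by its expected sharpness together with its norm. We determine the optimal value of this measure in the large-sample limit, leading constant included, for deep ReLU networks on any data distribution of dimension greater than two. The answer is Shannon's formula for the Gaussian channel: $N$ noisy weights store $\frac N2\log_2(1+\mathrm{SNR})$ bits about the training set, and the noisy network itself can retrieve them. This gives the exact trade-off between sharpness and norm, and the exact test error, under perturbation, of the flattest networks that fit noisy labels. It also shows that the PAC-Bayes bound is tight for the perturbed network and fails for the unperturbed one.

## 1 Introduction

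A network that still fits its training set after noise is added to its weights is expected to generalize [13, 14]. Neyshabur et al. [22] stressed that this is meaningful only relative to the size of the weights. Using PAC-Bayes analysis [20, 16, 7], they paired the increase in training error under Gaussian noise of variance $\sigma^2$ with the quantity

$$K=\frac{\|w\|^2}{2\sigma^2}.$$

The available inequalities were not known to be tight, so they plotted the two quantities against each other instead of combining them. They then examined how these plots respond to random labels, to partly corrupted training sets, and to network size. Measures of this kind are still studied mainly by experiment [15, 4].

What does this measure actually measure? How low can the plots go? How well do the networks that minimize it generalize?

We answer these questions with one theorem. Prescribe how a perturbed network should behave on $m$ training points and on fresh points, and let $I$ be the relative entropy between the two behaviors. For a sufficiently deep network with $N$ weights, the least possible $K$ is

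$$\frac N2\left(e^{2mI/N}-1\right)+o(m).$$

This has the following consequences.

- In an over-parametrized network, fitting the labels costs their conditional entropy $H(Y|X)$ per example. The lower envelope of the sharpness-norm plots is the rate-distortion curve of the labels.
- The cheapest networks that fit the data have, under perturbation, the limiting test error of the nearest-neighbor rule. The same holds for Gaussian random networks conditioned on fitting.
- The optimal cost decreases with the number of weights, by an explicit law.
- The sharp form of the PAC-Bayes bound cannot be improved, yet sharpness and norm do not constrain the test error of the unperturbed network.

The lower bound on $K$ rests on known ideas. Hinton and van Camp [13] read it as a description length, and the information needed to overfit is discussed in [1, 27]. Our contribution is that networks attain the bound. Shannon's theorem [24] does not give this, because his decoder is noiseless and free. Here the decoder is built from the same noisy weights, is charged for its norm, and sees only one matrix-vector product per layer. Reliable computation from noisy parts goes back to von Neumann [26], but we cannot afford even a constant factor of redundancy in the stored data.

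Exact storage capacities are classical for the perceptron [5, 9]. For deep ReLU networks, memorization is understood up to logarithmic factors in terms of parameters and bits [25]. The closest results on test error are those of Manoj and Srebro [19] for shortest programs, and of Harel et al. [11] for minimal and typical threshold networks with binary weights. We treat real weights, ReLU activations and an arbitrary conditional label distribution.

### Notation

Let $\mathcal D$ be a fixed distribution on $[0,1]^n\times[k]$, with $k\ge2$ and label distribution $p(y|x)$. The training set consists of the first $m$ terms of an i.i.d. sequence from $\mathcal D$, and limits are taken as $m\to\infty$.

A fully connected network computes

$$f_w(x)=W_d\,\phi\big(\cdots\phi(W_1(x,1))\big)\in\mathbb R^k,\qquad \phi(t)=\max\{t,0\}.$$

It predicts the largest coordinate, with ties going to the smallest index. Layer $i$ has $h_i$ units, and the matrices have $N$ entries in total.

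For $\nu\sim\mathcal N(0,\sigma^2I_N)$, let $\widehat L(w,\sigma)$ and $L(w,\sigma)$ be the training and test 0/1 errors of $f_{w+\nu}$, averaged over $\nu$. The *expected sharpness* is $\widehat L(w,\sigma)-\widehat L(w,0)$, and we call $K$ the *cost*. We write $\mu\psi$ for the integral of $\psi$ against $\mu$, and $\mathrm{kl}$ for the relative entropy between Bernoulli laws. Information is measured in nats.

## 2 Capacity Control by Sharpness and Norm

### 2.1 Training and Test Behavior

A prediction on a training point may depend on that point's label. A prediction on a fresh point may not. We therefore define a *behavior* as a pair of Borel kernels $\pi(\hat y|x,y)$ and $q(\hat y|x)$. They induce laws $\mathcal D\pi$ and $\mathcal Dq$ for $(x,y,\hat y)$ on the compact space $\Omega=[0,1]^n\times[k]^2$. The *information* of the behavior is

$$I(\pi,q)=\mathrm{KL}(\mathcal D\pi\,\|\,\mathcal Dq)=\mathbb E\,\iota(x,y),\qquad \iota(x,y)=\mathrm{KL}\big(\pi(\cdot|x,y)\,\|\,q(\cdot|x)\big).$$

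A distribution $Q$ over weights also induces two laws on $\Omega$. We write $\widehat\mu_Q$ when $(x,y)$ is uniform on the training set, and $\mu_Q$ when $(x,y)\sim\mathcal D$. A sequence $Q_m$ *has behavior* $(\pi,q)$ if $\widehat\mu_{Q_m}\to\mathcal D\pi$ and $\mu_{Q_m}\to\mathcal Dq$ weakly. Its training and test errors then converge to the errors of $\pi$ and $q$. The perturbed network corresponds to $Q=\mathcal N(w,\sigma^2I_N)$, and the unperturbed one to the point mass at $w$.

### 2.2 What PAC-Bayes Gives

The standard PAC-Bayes argument takes the following form.

**Lemma 1.** *Fix priors $P_m$ that do not depend on the sample. Almost surely, the following holds for every sequence $Q_m$. Every subsequence has a further subsequence that has a behavior. Along any subsequence with behavior $(\pi,q)$,*

$$\liminf\ \mathrm{KL}(Q_m\|P_m)/m\ \ge\ I(\pi,q).$$

Scaling $w$ and $\sigma$ together changes neither the predictions nor $K$. We may therefore normalize so that $\sigma^2+\|w\|^2/N=1$, and then

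$$\mathrm{KL}\big(\mathcal N(w,\sigma^2I_N)\,\|\,\mathcal N(0,I_N)\big)=\frac N2\ln\frac1{\sigma^2}=\frac N2\ln\Big(1+\frac{2K}N\Big).\tag{1}$$

A term of this form appears in the bound of Foret et al. [8]. The ratio $2K/N=\|w\|^2/(N\sigma^2)$ is the signal-to-noise ratio (SNR) of the weights. Inverting (1) with $N=\beta m$ leads to the functions

$$\mathcal C_\beta(I)=\frac\beta2\big(e^{2I/\beta}-1\big),\qquad \mathcal C_\infty(I)=I.$$

### 2.3 The Exact Law

The architecture may depend on $m$. We impose three conditions, where $d_0$ is a constant depending only on $\alpha$ and $c$.

- **(C1)** For some $\alpha>2$, two independent inputs satisfy $\Pr[\|x-x'\|_\infty\le r]=O(r^\alpha)$.
- **(C2)** For some $c>0$, all hidden widths lie in $[m^c,m^{1-c}]$, and $2d_0<d\le\ln m$. Layers $d_0,\dots,d-d_0$ have a common width $h$.
- **(C3)** Both $N/m$ and $(d-2d_0)h^2/m$ converge to the same $\beta\in(0,\infty]$.

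Condition (C1) holds, for example, for any bounded density when $n\ge3$. Appendix C shows that the exponent 2 cannot be lowered. Nothing is assumed about the labels.

Conditions (C2) and (C3) hold with $\beta=\infty$ for networks of fixed depth and uniform width $\sqrt m\ll h\le m^{1-c}$. They hold with finite $\beta$ for uniform width and slowly growing depth, and for fixed depth with narrow outer layers. We have not optimized $d_0$. When $\alpha>200$ and $c=1/3$, the proof gives $d_0=7$.

**Theorem 1.** *Assume (C1)–(C3).*

*(i) Almost surely, every sequence or subsequence of perturbed networks with a behavior $(\pi,q)$ satisfies*

$$\liminf K/m\ge\mathcal C_\beta(I(\pi,q)).$$

*(ii) Let $(\pi,q)$ be a behavior with finite information, and let $(\pi_0,q_0)$ be any behavior. Almost surely there are pairs $(w_m,\sigma_m)$ such that the perturbed networks have behavior $(\pi,q)$, the unperturbed networks have behavior $(\pi_0,q_0)$, and*

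$$K/m\to\mathcal C_\beta(I(\pi,q)).$$

Part (i) is Lemma 1 combined with (1). Part (ii) is proved in Section 4.

Lemma 1 applies to all priors and posteriors. So when $\beta=\infty$, no sample-independent prior and no posterior can produce a behavior with a smaller leading KL term than spherical Gaussians of equal variance can.

## 3 Investigating the Phenomena

In this section we assume (C1)–(C3), and all conclusions hold almost surely. Put $\bar\pi(\cdot|x)=\sum_yp(y|x)\pi(\cdot|x,y)$. The chain rule gives

$$I(\pi,q)=I(\pi,\bar\pi)+\mathbb E\,\mathrm{KL}\big(\bar\pi(\cdot|x)\,\|\,q(\cdot|x)\big),\tag{2}$$

and $I(\pi,\bar\pi)$ is the conditional mutual information $I(Y;\widehat Y|X)$. The least information among behaviors with training error at most $\epsilon$ is therefore the conditional rate-distortion function [10],

$$R(\epsilon)=\inf\big\{I(Y;\widehat Y|X):\Pr[\widehat Y\ne Y]\le\epsilon\big\}.$$

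It is convex and bounded, hence continuous for $\epsilon>0$. By Fano's inequality it tends to $H(Y|X)$ as $\epsilon\to0$.

### True and Random Labels

Let $K_m(\epsilon)$ be the infimum of $K$ over all $(w,\sigma)$ with $\widehat L(w,\sigma)\le\epsilon$.

**Corollary 1.** *For every $\epsilon>0$, we have $K_m(\epsilon)/m\to\mathcal C_\beta(R(\epsilon))$. This cost is approached by networks whose unperturbed training error tends to zero.*

*Proof.* For the lower bound, pass to a subsequence of near-minimizers that has a behavior, and apply Theorem 1(i). For the upper bound, use continuity to choose a behavior with training error strictly below $\epsilon$ and information arbitrarily close to $R(\epsilon)$. Apply Theorem 1(ii) with $\pi_0(\cdot|x,y)=\delta_y$. ∎

For these networks $\widehat L(w,\sigma)$ is asymptotically the expected sharpness. Corollary 1 thus gives the lower envelope of the plots introduced in [22].

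Suppose that each label is a function of $x$, replaced by a uniformly random wrong label with probability $\rho\le1-1/k$. Put $H_k(t)=-t\ln\frac t{k-1}-(1-t)\ln(1-t)$. Then

$$R(\epsilon)=H_k(\rho)-H_k(\epsilon)\qquad(0<\epsilon\le\rho),\tag{3}$$

and $R(\epsilon)=0$ for larger $\epsilon$. Fano's inequality gives the lower bound in (3). For equality, write the noise as two successive symmetric corruptions, the second at rate $\epsilon$, and let $\widehat Y$ be the intermediate label.

In an over-parametrized network, noiseless labels therefore cost $o(m)$. Random labels cost $\ln k$ each as $\epsilon\to0$.

### Comparing Global Minima

Let $L_{\mathrm{NN}}=1-\mathbb E\sum_yp(y|x)^2$. This is the limiting error of the nearest-neighbor rule, and it is at most twice the Bayes error [6].

**Corollary 2.** *Fix $\epsilon>0$. Suppose that $\widehat L(w_m,\sigma_m)\le\epsilon$ and that the cost is at most $K_m(\epsilon)+o(m)$. Then every limiting behavior satisfies*

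$$\mathbb E\,\mathrm{TV}\big(q(\cdot|x),p(\cdot|x)\big)\le\epsilon.$$

*In particular, $\limsup|L(w_m,\sigma_m)-L_{\mathrm{NN}}|\le\epsilon$.*

*Proof.* Theorem 1(i) and Corollary 1 give $I(\pi,q)\le R(\epsilon)\le I(\pi,\bar\pi)$. By (2), $q=\bar\pi$. The kernel $\pi$ couples $p(\cdot|x)$ and $\bar\pi(\cdot|x)$ with average disagreement at most $\epsilon$. ∎

This applies to every near-minimizer, however it was found. Overfitting is tempered in the sense of [18]. Moreover, the test predictions reproduce the conditional label distribution, as Nakkiran and Bansal [21] observed for trained networks.

The experiment in [22] that adds randomly labeled points to the training set corresponds to the noise model above. As $\epsilon\to0$, the cheapest fits cost $\mathcal C_\beta(H_k(\rho))$ per example and have error $\rho$ against the clean labels. Cost and test error rise together, as they did in that experiment.

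Typical minima behave in the same way.

**Corollary 3.** *Fix $\epsilon>0$. Let $P=\mathcal N(0,I_N)$, and let $A$ be the set of weights with training error at most $\epsilon$. Then*

$$P(A)=e^{-mR(\epsilon)+o(m)},$$

*and the conclusions of Corollary 2 hold for the distribution $P(\cdot\,|A)$.*

*Proof.* Choose a behavior with training error below $\epsilon$ and information $I$ close to $R(\epsilon)$. Let $Q$ be the perturbed network from Theorem 1(ii), normalized as in (1). By Markov's inequality, $Q(A)$ is bounded away from zero.

Under $Q$, the variable $\ln(dQ/dP)$ has mean $mI+o(m)$ and variance

$$\sigma^2\|w\|^2+\tfrac N2(1-\sigma^2)^2\le2K=O(m).$$

Chebyshev's inequality gives $P(A)\ge(Q(A)-o(1))e^{-mI-o(m)}$.

Conversely, $\mathrm{KL}(P(\cdot|A)\|P)=-\ln P(A)$. Lemma 1 therefore gives the matching upper bound on $P(A)$. It also gives $I(\pi,q)\le R(\epsilon)$ for every limiting behavior of $P(\cdot|A)$, and the proof of Corollary 2 applies. ∎

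### Growing the Network

For random binary labels and $\epsilon\to0$, Corollary 1 says that the number of labels that can be stored is asymptotically

$$m=\frac N2\log_2(1+\mathrm{SNR}).$$

The cost per label falls as the network grows, and then levels off.

| Weights per label, $\beta$ | 1/2 | 1 | 2 | 4 | $\infty$ |
|---|---|---|---|---|---|
| Cost per label, $K/m$ | 3.75 | 1.5 | 1 | 0.83 | 0.69 |

The same happens whenever $H(Y|X)>0$. However, the test error in Corollary 2 does not depend on $\beta$. A decrease of $K$ with size is therefore not by itself evidence of better generalization. The quantity that can be compared across sizes is (1).

### What the Measure Guarantees

**Corollary 4.** *Suppose the label is a function of $x$.*

*(a) For $0\le\epsilon<\tau<1$, the least limiting value of $K/m$ among sequences with $\widehat L(w,\sigma)\to\epsilon$ and $L(w,\sigma)\to\tau$ is $\mathcal C_\beta(\mathrm{kl}(\epsilon\|\tau))$.*

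*(b) There are networks whose training error, expected sharpness and $K/m$ all tend to 0, while the unperturbed test error tends to 1.*

*Proof.* For (a), data processing gives $I(\pi,q)\ge\mathrm{kl}(\epsilon\|\tau)$. Equality holds when $\pi$ and $q$ put masses $\epsilon$ and $\tau$ on the same wrong label and the rest on the correct one. For (b), let $\pi$, $q$ and $\pi_0$ always be correct, and let $q_0$ always be wrong. ∎

By (a), the PAC-Bayes inequality in its relative entropy form [23],

$$\mathrm{kl}\big(\widehat L(w,\sigma)\,\|\,L(w,\sigma)\big)\le\frac N{2m}\ln\Big(1+\frac{2K}N\Big)+o(1),$$

is the optimal way to combine sharpness and norm, for every target function. By (b), a bound for $f_w$ itself needs further hypotheses. One example is the assumption in [8] that perturbation does not lower the test error.

## 4 Attaining the Capacity

We make the network act as a random-access memory over its own weights. The first layers hash the input to a short block of weights. The inner layers read that block, adding almost no noise beyond its own perturbation. The last layers decode it. Each block holds a codeword that names a prediction rule suited to the training points hashed there.

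Searching for a suitable rule in each bucket is a familiar device in hashing [3], and related searches appear in [12, 19]. The main new step is Lemma 2, which shows that all of the surrounding machinery costs $o(m)$.

**Constants.** Choose $\theta\in(1/\alpha,1/2)$, and an integer $D$ such that $\delta=\theta/D$ satisfies $50\delta<\min\{c,1-2\theta\}$. Set $d_0=2D+5$ and $B=\lceil m^\delta\rceil$. Fix a finite $\beta'\in(0,\beta)$ and positive integers $\ell$ and $F$. Put

$$d'=d-2d_0,\qquad h'=\sqrt{\beta'm/d'}.$$

By (C3), $h-h'=\Omega(h)$.

**Cells.** For any $H\ge B$, choose $r$ with $B\le H/B^r<B^2$. The group $\mathbb Z_B^r\times\mathbb Z_{\lfloor H/B^r\rfloor}$ has between $(1-1/B)H$ and $H$ elements. Let $\mathcal A$ and $\mathcal S$ be these groups for $H=h'$ and $H=h'/\ell$.

A *cell* is a triple $e=(i,a,s)$. Here $i\in\{d_0+1,\dots,d-d_0\}\cong\mathbb Z_{d'}$ names a matrix, $a\in\mathcal A$ names a column, and $s\in\mathcal S$ names a section of $\ell$ rows. The set $\mathcal E$ of cells satisfies

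$$|\mathcal E|=(1+o(1))\beta'm/\ell.\tag{4}$$

**Hashing.** Draw $\xi$ uniformly from $[0,1)^n$, and put $r_j=(x_j+\xi_j)/2$. The *key* of $x$ lists the first $D$ base-$B$ digits of each $r_j$. Points with equal keys are within $2m^{-\theta}$ of each other in $\ell_\infty$.

Call $x$ *regular* if $B^tr_j$ is at distance at least $2/B$ from the integers for all $j\in[n]$ and $t\in[D]$. A given $x$ is irregular with probability $O(1/B)$.

For each of the $nD$ digit positions, draw a table of $B$ independent uniform elements of the group $\mathcal E\times\mathbb Z_F$. Let $(e(x),u(x))$ be the sum of the entries selected by the key. We call $u(x)$ the *fingerprint*. This is standard tabulation hashing. Each of two distinct keys selects an entry that the other does not, so their hash values are uniform and independent.

**Lemma 2.** *Fix a finite set $Z\subset\mathbb R^\ell$ and a ReLU network $G(z,u,x)\in\mathbb R^k$ with biases and one hidden layer, where $u$ is one-hot encoded. For every $\xi$, every choice of tables and every map $z:\mathcal E\to Z$, there are weights $w$ in the given architecture and numbers $\sigma,\lambda>0$ such that*

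$$K\le\frac12\sum_{e\in\mathcal E}\|z(e)\|^2+o(m),$$

*and, for every regular $x$,*

$$\lambda f_w(x)=G\big(z(e(x)),u(x),x\big)+o(1),$$

$$\lambda f_{w+\nu}(x)=G\big(z(e(x))+g,u(x),x\big)+o(1).$$

*The second equation holds with probability $1-o(1)$ under a coupling with $g\sim\mathcal N(0,I_\ell)$. All error terms are uniform in $x$, $\xi$, the tables and the map $z$.*

The next lemma supplies the prediction rules. Each rule behaves like $q$ on fresh data, while on any typical bucket some rule behaves like $\pi$. Call a kernel or function *simple* if it depends on $x$ only through a finite Borel partition. Write $\bar\psi(x,y)=\sum_{\hat y}\pi(\hat y|x,y)\psi(x,y,\hat y)$.

**Lemma 3.** *Let $\pi,q$ be simple kernels with positive entries and information $I$. Let $\Psi$ be a finite set of simple functions $\Omega\to[-1,1]$, and let $\eta>0$. For all large $b$, with $F=\lceil b^3\rceil$ and $M=\lceil e^{b(I+3\eta)}\rceil$, there are simple rules $\Gamma_1,\dots,\Gamma_M:\mathbb Z_F\times[0,1]^n\to[k]$ with two properties.*

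*(a) For all $j$ and all $\psi\in\Psi$,*

$$\Big|\frac1F\sum_u\mathbb E\,\psi(x,y,\Gamma_j(u,x))-(\mathcal Dq)\psi\Big|\le\eta.$$

*(b) Take any list of at most $2b$ triples $(u_t,x_t,y_t)$ with distinct $u_t$ and with $\sum_t\iota(x_t,y_t)\le b(I+\eta)$. Then some $j$ satisfies, for all $\psi\in\Psi$,*

$$\Big|\sum_t\big[\psi(x_t,y_t,\Gamma_j(u_t,x_t))-\bar\psi(x_t,y_t)\big]\Big|\le\eta b.$$

**Proof of Theorem 1(ii).** Fix $\eta\in(0,1/4)$, a finite $\beta'<\beta$, and a finite set $\Psi$ of continuous functions $\Omega\to[-1,1]$. We show that almost surely, for all large $m$, there is a network with the following properties.

- The training and test integrals of each $\psi\in\Psi$, perturbed and unperturbed, are within $O(\eta)$ of their targets.
- Its cost satisfies $K/m\le\mathcal C_{\beta'}(I+O(\eta))+o(1)$.

The constants in $O(\eta)$ are absolute. A diagonal argument over $\eta\to0$, $\beta'\to\beta$ and a countable dense set of functions then gives the required behaviors with $\limsup K/m\le\mathcal C_\beta(I)$. Part (i) turns this into a limit.

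Mix all four kernels with the uniform distribution, using weight $\eta$. By convexity, $I$ does not increase, and all entries become at least $\eta/k$. Next approximate the kernels and the functions in $\Psi$ uniformly by simple ones. Together these steps change the integrals by $O(\eta)$ and increase $I$ by at most $\eta$. We keep the same letters for the new objects.

*Step 1: codewords.* Take $\ell$ to be a large constant, and put $b=\ell/\beta'$. Lemma 3 gives rules $\Gamma_j$ for $(\pi,q)$ and rules $\Gamma^0_{j'}$ for $(\pi_0,q_0)$, with the same $F$.

Apply the channel coding theorem (Appendix B) with rate $(I+3\eta)/\beta'$ and power $e^{2(I+4\eta)/\beta'}-1$. It gives codewords $z_j\in\mathbb R^\ell$ and a decoder $\mathrm{dec}$ with error at most $\eta$ on each.

Choose distinct points $z_{jj'}$, each so close to $z_j$ that

$$\Pr[\mathrm{dec}(z_{jj'}+g)\ne j]\le2\eta,\qquad\|z_{jj'}\|^2\le\ell\big(e^{2(I+5\eta)/\beta'}-1\big).\tag{5}$$

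Let $Z$ be the set of these points.

*Step 2: the decoding network.* Define $\Gamma^*(z,u,x)$ to be $\Gamma^0_{j'}(u,x)$ if $z=z_{jj'}$, and $\Gamma_{\mathrm{dec}(z)}(u,x)$ if $z\notin Z$. Consider the finite measure

$$\sum_{j,j',u}\big(\delta_{z_{jj'}}+\mathcal N(z_{jj'},I_\ell)\big)\otimes\delta_u\otimes\mathcal D_X.$$

By Lusin's theorem, $\Gamma^*$ is continuous on a compact set whose complement has measure at most $\eta$. By universal approximation, some one-hidden-layer network $G$ is within $1/4$ of the one-hot encoding of $\Gamma^*$ on that set, in every coordinate. Let $\zeta(x)$ be the measure of the $x$-section of the complement, so that $\mathbb E\zeta\le\eta$. None of these choices depends on $m$ or on the sample.

Suppose that $x$ is regular and its cell stores $z_{jj'}$. By Lemma 2 and (5), the perturbed network predicts $\Gamma_j(u(x),x)$, except with probability at most $2\eta+\zeta(x)+o(1)$. The unperturbed network predicts $\Gamma^0_{j'}(u(x),x)$ unless $\zeta(x)\ge1$. By the strong law, the training average of $\zeta$ is eventually at most $2\eta$.

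*Step 3: training points.* Call a training point *isolated* if no other training point is within $2m^{-\theta}$ of it. Almost surely, all but $o(m)$ points are isolated. To see this, let $V_t$ count the pairs among the first $2^{t+1}$ points that are within distance $2^{1-t\theta}$. By (C1), $\mathbb EV_t/2^t=O(2^{t(1-\alpha\theta)})$. This is summable, so $V_t/2^t\to0$ almost surely.

Fix a sample sequence for which this holds, together with the strong law for the finitely many bounded functions used here. Isolated points have distinct keys, so their hash values are pairwise independent. The *bucket* of a cell is the set of isolated points hashed to it. By (4), for each cell:

- the size of the bucket has mean $b+o(1)$ and variance $O(b)$;
- the sum of $\iota$ over the bucket has mean $bI+o(1)$ and variance $O(b)$, and likewise for $(\pi_0,q_0)$;
- the expected number of pairs in the bucket with equal fingerprints is $O(b^2/F)$.

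The constants here may depend on $\eta$ and on the kernels, but not on $b$.

Call a cell *good* if its bucket meets the hypotheses of Lemma 3(b) for both behaviors. By the inequalities of Chebyshev and Markov, a cell is bad with probability $O(1/b)$. By Cauchy–Schwarz, the expected fraction of training points in bad buckets is $O(b^{-1/2})$. We take $\ell$ large enough that this is at most $\eta/2$.

In each good cell, store $z_{jj'}$ for the indices given by Lemma 3(b). In each bad cell, store any element of $Z$.

*Step 4: fresh points.* The stored indices depend on the hash function, so we control all possible indices at once. For $\psi\in\Psi$, put

$$T_{e,j}=\int\mathbf 1[e(x)=e]\ \psi\big(x,y,\Gamma_j(u(x),x)\big)\,d\mathcal D.$$

Given $\xi$, this is a sum over keys of pairwise independent terms. By Lemma 3(a), its mean is within $\eta/|\mathcal E|$ of $(\mathcal Dq)\psi/|\mathcal E|$. Its variance is at most $\kappa/|\mathcal E|$, where $\kappa$ is the probability that two independent inputs have the same key. By (C1), $\kappa=O(m^{-\alpha\theta})=o(1/m)$. Hence

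$$\mathbb E\sum_{e,j}\big|T_{e,j}-\mathbb ET_{e,j}\big|\le M\sqrt{\kappa|\mathcal E|}=o(1).\tag{6}$$

The same argument applies to the rules $\Gamma^0_{j'}$.

*Step 5: conclusion.* By Markov's inequality, for all large $m$ we can choose $\xi$ and the tables so that each of the following is at most $\eta$:

- the fraction of training points in bad buckets;
- the training mass and the test mass of the irregular points;
- each of the finitely many sums in (6).

Build the network by Lemma 2. By Step 2, replacing its predictions with those of the stored rules changes each integral by $O(\eta)$.

Summing Lemma 3(b) over the good cells, and using $b|\mathcal E|\sim m$, shows that the perturbed training integral is within $O(\eta)$ of the training average of $\bar\psi$. That average tends to $(\mathcal D\pi)\psi$. Step 4 shows that the perturbed test integral is within $O(\eta)$ of $(\mathcal Dq)\psi$. The unperturbed integrals are handled in the same way with the rules $\Gamma^0_{j'}$.

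Finally, (4) and (5) give

$$K\le\tfrac12|\mathcal E|\,\ell\big(e^{2(I+5\eta)/\beta'}-1\big)+o(m)=m\,\mathcal C_{\beta'}(I+5\eta)+o(m).\qquad∎$$

## 5 Conclusion

At its optimum, the combination of expected sharpness and norm measures how much a deep ReLU network's training behavior differs from its test behavior, and the exchange rate is the capacity of the Gaussian channel. This determines the cost of random and corrupted labels, the effect of size, and the test error of the cheapest fits.

The result is asymptotic, and it concerns optimal and typical networks. It does not say how close the networks found by gradient descent come to the optimal cost. It also leaves open the least depth at which the law holds, and the order of the $o(m)$ cost for noiseless labels.

## A Proofs

### A.1 Proof of Lemma 1

Almost surely, the empirical distribution converges weakly to $\mathcal D$. Since $\Omega$ is compact, any subsequence of $\widehat\mu_{Q_m}$ has a weakly convergent subsequence. Its limit has marginal $\mathcal D$, so it has the form $\mathcal D\pi$.

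We also have $\mu_{Q_m}=\mathcal Dq_m$ for a kernel $q_m(\hat y|x)$. Along a further subsequence, $q_m$ converges weakly in $L^2(\mathcal D_X)$ to a kernel $q$. Then $\mu_{Q_m}\psi\to(\mathcal Dq)\psi$ for every bounded measurable $\psi$.

Now fix a continuous $\psi$. Write $\widehat\mu_v,\mu_v$ for the laws induced by a single weight vector $v$. The variable

$$\mathbb E_{v\sim P_m}\exp\big(m[\widehat\mu_v\psi-\ln\mu_ve^\psi]\big)$$

has mean 1 over the sample. By Markov's inequality and Borel–Cantelli, it is almost surely at most $m^2$ for all large $m$. On that event, the Donsker–Varadhan inequality and Jensen's inequality give, for every $Q$,

$$\widehat\mu_Q\psi-\ln\mu_Qe^\psi\le\frac{\mathrm{KL}(Q\|P_m)+2\ln m}{m}.$$

Pass to the limit along the subsequence. Then take the supremum over a countable dense set of continuous $\psi$. The left side becomes $I(\pi,q)$. ∎

### A.2 Proof of Lemma 2

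We may use a separate noise level $\sigma_i$ in each layer. Dividing $W_i$ by $\sigma_i$ restores the common level 1 and multiplies the output by a positive constant. The cost is then $\sum_i\|W_i\|_F^2/(2\sigma_i^2)$.

For a fixed input, the perturbed network has the same law as the recursion whose pre-activations in layer $i$ are

$$W_iv_{i-1}+\sigma_i\|v_{i-1}\|g_i.$$

Here $v_{i-1}$ is the previous activation vector, and the $g_i$ are independent standard Gaussian vectors. With probability $1-o(1)$, all their coordinates have magnitude at most $\ln m$. We analyze the network deterministically on this event, which includes the unperturbed case $g_i=0$. The bounds on errors and activation norms below are proved together, by induction over layers. The notation $\widetilde O$ hides powers of $\ln m$.

Every hidden layer has a *constant unit*, copied from the last input coordinate. A bias means a weight leaving this unit. Unspecified weights are zero.

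**Computing the hash.** In layers $1,\dots,2D+3$, take $\sigma_i=\sigma_*=B^{-D-17}$. We extract digits one at a time, as in [2].

The basic operation is a two-layer lookup. For an integer $j$,

$$\phi(B(t-j))-\phi(B(t-j)-1)=\mathbf 1[t>j]\qquad\text{whenever }t\notin(j,j+1/B).$$

Linear combinations of these steps compute any function of $\lfloor t\rfloor$ on a bounded range, provided $t$ is at least $1/B$ from the integers.

The group $\mathcal E\times\mathbb Z_F$ has $O(1)$ cyclic factors, each of order at most $B^2$. The network proceeds as follows, copying $x$ and any other needed values along the way.

1. Layer 1 computes each $r_j$.
2. Each of $D$ two-layer rounds performs a lookup on $t=Br_j$, for every $j$. It replaces $r_j$ by $Br_j-\lfloor Br_j\rfloor$. For each cyclic factor, it adds the selected table entries, represented by their least nonnegative residues, to a running sum.
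3. A last lookup, on each running sum plus $1/2$, produces the one-hot encoding of its residue.

Each layer uses $O(B^2)$ units, with weights and activations of size $O(B^3)$. Thus $\|v_i\|=O(B^4)$, and the noise on a pre-activation is at most $B^5\sigma_*$. Every unused unit receives the bias $-2B^5\sigma_*$, so its output is exactly zero.

The constant unit has error $O(B^5\sigma_*)$. Including its effect through the biases, the fresh error in each pre-activation is $O(B^8\sigma_*)$. For a regular input, each lookup argument is nominally at least $2/B$ from the integers. If the error in the argument is at most $1/B$, the exact step functions are unchanged. A lookup has $O(B^2)$ steps with coefficients at most $B^2$, so its error is

$$O(B^{12}\sigma_*)=O(B^{-D-5}).$$

Only the remainders amplify earlier errors by more than a constant, namely by a factor $B$ per round. Their error after round $t$ is $O(B^{t-D-6})$. Every lookup argument therefore has error $O(B^{-6})$, as required.

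Layer $d_0-2=2D+3$ now holds the constant, $x$, and the one-hot components of $(e(x),u(x))$, each with error $O(B^{-6})$. Call these units the *carriers*.

The working units of these layers have squared weight norm $O(B^{10})$. They cost $O(B^{2D+44})=O(m^{2\theta+44\delta})$. The unused units cost $O(m^{1-c}B^{10})$. Both terms are $o(m)$.

**The memory.** In all later layers, take $\sigma_i=B^{-4}$. Copy the carriers forward, and give unused units the bias $-B^{-2}$. Activation norms will be $O(B)$, so the noise on each pre-activation is $\widetilde O(B^{-3})$. Since $d\le\ln m$, the carriers keep error $\widetilde O(B^{-3})$. Unused units remain zero.

Let $\chi_i$ be the carrier indicating that the hash selects matrix $i$. The *gated copy* of a 0/1 carrier $\omega$ is $\phi(\omega+2\chi_i-2)$. It equals $\omega+\widetilde O(B^{-3})$ if matrix $i$ is selected, and is exactly zero otherwise.

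For each inner matrix $i$, place gated copies of the constant and of the $\mathcal A$-indicators in layer $i-2$. Place gated copies of the constant and of the $\mathcal S$-indicators in layer $i-1$.

If $a\in\mathcal A$ has $r$ components, let $\mathrm{match}_{i,a}$ be the sum of the $r$ gated indicators of those components, minus $r-\frac12$ times the gated constant. This linear form has three cases:

- it is exactly 0 if matrix $i$ is not selected;
- it is $\frac12+\widetilde O(B^{-3})$ if both $i$ and $a$ are selected;
- it is at most $-\frac12+\widetilde O(B^{-3})$ otherwise.

Define $\mathrm{match}'_{i,s}$ for $s\in\mathcal S$ in the same way.

Reserve $\lfloor h'\rfloor$ *memory units* in each of the layers $d_0,\dots,d-d_0$, all with bias $-B^{-2}$. For each inner matrix $i$, label distinct memory units of layer $i-1$ as columns $a\in\mathcal A$. Label distinct memory units of layer $i$ as rows $(s,t)\in\mathcal S\times[\ell]$. A unit may be a row for one matrix and a column for the next. Add these connections:

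- column $a$ receives $2B\cdot\mathrm{match}_{i,a}$;
- row $(s,t)$ receives $4B^{-2}\cdot\mathrm{match}'_{i,s}$;
- the weight from column $a$ to row $(s,t)$ is $B^{-4}z_t(i,a,s)$.

The weights in the last group cost exactly $\frac12\sum_e\|z(e)\|^2$.

Suppose that $e(x)=(i,a,s)$. Before layer $i-1$, every memory unit is zero, because its bias dominates the noise.

In layer $i-1$, the only active memory unit is column $a$, with value $B+\widetilde O(B^{-2})$. The other units have total norm $O(1)$, so

$$\|v_{i-1}\|=B+O(1/B).$$

In layer $i$, row $(s,t)$ therefore has the positive value

$$B^{-2}+B^{-3}\big(z_t(i,a,s)+g_t\big)+\widetilde O(B^{-5}),\tag{7}$$

where $g$ is the restriction of $g_i$ to the selected section. Every other memory unit in this layer has pre-activation at most $-B^{-2}+\widetilde O(B^{-3})$, and so is zero. The same bound holds for all memory units in later layers. In particular, the values (7) contribute only $O(B^{-6})$ to the memory units of layer $i+1$.

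**Reading out.** For each inner matrix $i$, place an inhibitor $\phi(1-2\chi_i)$ in layer $i$. It is exactly zero if $i$ is selected, and is $1+o(1)$ otherwise. For each $t\in[\ell]$, place a read unit in layer $i+1$ with pre-activation

$$B^3\sum_s\mathrm{row}(s,t)-2B^4\cdot\mathrm{inhibitor}.$$

If $i$ is not selected, the sum is at most $B+o(1)$, so the read unit is zero. If $i$ is selected, then by (7) the read unit equals

$$B+z_t(e(x))+g_t+\widetilde O(B^{-2}).$$

A register for each $t$ accumulates these read units and is copied forward. Until the read, it holds only $\widetilde O(B^{-3})$. This confirms the bounds on activation norms used above.

In layer $d-2$, subtracting $B$ times the constant unit from the registers gives $z(e(x))+g+\widetilde O(B^{-2})$. The last two layers apply $G$ to this vector and to the carriers of $u(x)$ and $x$. Since $G$ is fixed and Lipschitz, the output error is $o(1)$.

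Each layer needs $O(B^2)$ working units besides its memory units, and these fit by (C2) and $h-h'=\Omega(h)$. Apart from the stored weights, each layer after the hash has $O(m^{1-c})$ nonzero weights, all of size $O(B^4)$. Their total cost is $O(d\,m^{1-c}B^{16})=o(m)$. ∎

### A.3 Proof of Lemma 3

This is a random covering argument. Take a common partition, with $J$ parts, for $\pi$, $q$ and $\Psi$. Independently for each $j$, each $u$ and each part, draw the value of $\Gamma_j(u,\cdot)$ on that part from $q$.

The average in (a) has $F$ independent terms in $[-1,1]$, each with mean $(\mathcal Dq)\psi$. By Hoeffding's inequality, (a) fails with probability at most $2|\Psi|Me^{-F\eta^2/2}$. This tends to zero as $b\to\infty$.

Fix a list as in (b). Let $A$ be the set of prediction strings $(\hat y_t)$ that satisfy all the desired inequalities and also

$$\sum_t\ln\frac{\pi(\hat y_t|x_t,y_t)}{q(\hat y_t|x_t)}\le b(I+2\eta).$$

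Under $\prod_t\pi(\cdot|x_t,y_t)$, each of the sums involved has variance $O(b)$, and the last has mean at most $b(I+\eta)$. By Chebyshev's inequality, $A$ has probability at least $1/2$ for large $b$, uniformly over the lists. Its probability under $\prod_tq(\cdot|x_t)$ is therefore at least $\frac12e^{-b(I+2\eta)}$.

The fingerprints are distinct, so the $M$ rules give independent draws from the latter product. All of them miss $A$ with probability at most $\exp(-e^{\eta b}/2)$. Up to the partition, there are at most $(2b+1)(FJk)^{2b}$ lists. A union bound shows that (b) also fails with probability tending to zero. ∎

## B Supporting Results

**Gaussian channel coding** ([24]; Cover and Thomas, *Elements of Information Theory*, 2nd ed., Theorem 9.1.1). Let $P>0$, $\eta>0$ and $0<r<\frac12\ln(1+P)$. For all large $\ell$, there are $\lceil e^{r\ell}\rceil$ vectors $z_j\in\mathbb R^\ell$ with $\|z_j\|^2\le\ell P$, and a Borel map $\mathrm{dec}$, such that $\Pr[\mathrm{dec}(z_j+g)\ne j]\le\eta$ for every $j$, where $g\sim\mathcal N(0,I_\ell)$.

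**Universal approximation** [17]. Every continuous function on a compact subset of Euclidean space is a uniform limit of ReLU networks with biases and one hidden layer.

**Donsker–Varadhan formula.** For probability measures $\mu,\mu'$ and bounded measurable $\psi$, we have $\mu\psi-\ln\mu'e^\psi\le\mathrm{KL}(\mu\|\mu')$. On a compact metric space, the supremum of the left side over continuous $\psi$ equals the right side.

## C The Dimension Condition in Theorem 1

Below dimension two, telling the training points apart costs more than storing their labels.

**Proposition 1.** *Suppose that for all small $r$, the inputs are supported on $O(r^{-\alpha})$ Euclidean balls of radius $r$, where $0<\alpha<2$. Let the labels be independent fair bits. Almost surely, for all large $m$, every network of any architecture with $\widehat L(w,\sigma)\le0.1$ has $K=\Omega(m^{2/\alpha})$.*

*Proof.* Normalize so that $\sigma=1$, and put $\bar x=(x,1)/\|(x,1)\|$. By homogeneity, the law of the prediction depends on $x$ only through $\mathcal N(W_1\bar x,I)$. The map $x\mapsto\bar x$ is 1-Lipschitz. The prediction laws at $x$ and $x'$ therefore differ in total variation by at most $\sqrt{2K}\,\|x-x'\|$.

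Choose $r=\Theta(m^{-1/\alpha})$ so that at most $m/10$ balls cover the support. Assign each training point to one ball containing it, and pair points within each ball. This gives at least $0.45m$ disjoint pairs. By Hoeffding's inequality and Borel–Cantelli, eventually at least $0.2m$ of them have different labels.

The two error probabilities of such a pair sum to at least $1-2r\sqrt{2K}$. Thus $\widehat L(w,\sigma)\le0.1$ forces $2r\sqrt{2K}\ge1/2$. ∎
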